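# Reweighted Nonlinear Projections Recover Clusters in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

A subset $C$ of $n$ data points is $k$-clusterable if it is the union of $k$ equal balls about data points and doubling their radius captures nothing more. Cowen and Priebe recover such a set in time $O(\delta^{-k}\epsilon^{-1}(nk+n\log n))$, where $|C|\ge\delta n$ and $k$ random points of $C$ can serve as centers with probability at least $\epsilon$. Under the same hypothesis we build, in time $O(nk/(\delta\epsilon)+n\log n)$, a tree in which $C$ is a union of at most $k$ nodes. The number of distances evaluated is optimal. We then remove $\epsilon$, which can be of order $n^{-k}$. If each ball has $\tau n$ points of its own, and the factor 2 is exceeded by any fixed margin, then time $n/\tau$ suffices up to logarithmic factors, in any metric and with arbitrary outliers. This is also optimal up to logarithmic factors, and in general metrics neither condition can be dropped.

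THE PROBLEM. Let $X$ be a set of $n\ge2$ observations with a metric $\rho$, for example the $L_2$ distance in a space of high dimension. Observations may coincide. Some of them form a cluster $C$, and nothing is assumed about the others except that they keep away from $C$. We wish to find $C$ exactly while evaluating few of the pairwise distances. As in [1], evaluating a distance counts as one step.

*Approximate distance clustering.* Cowen and Priebe [1] project the data to the line by the ADC map $x\mapsto\rho(x,D)=\min_{d\in D}\rho(x,d)$, where $D$ is a random set of $k$ observations. They call $D$ a witness for $C$ if every value outside $C$ is more than twice every value on $C$. They call $C$ strongly $(k,\epsilon)$-clusterable if a random $k$-subset of $C$ is a witness with probability at least $\epsilon$. Their main result is the following.

THEOREM (Cowen and Priebe). *A strongly $(k,\epsilon)$-clusterable set $C$ with $|C|\ge\delta n$ can be recovered with probability $>1-2^{-\alpha}$ in time $O(c(\alpha)\delta^{-k}\epsilon^{-1}(nk+n\log n))$. The factor $\delta^{-k}$ is absent if one can sample from $C$.*

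Recovery here means that a witness for $C$ is among the sets tried. The data may contain many other clusters that satisfy the same hypothesis.

*Other earlier work.* Balcan, Blum, and Vempala [2] handle such ambiguity by returning a tree from which the answer can be read off, and [3] does so in the presence of noise. Single linkage gives such a tree for our problem, but it evaluates every distance. The factor 2 also appears in the theory of perturbation resilience [4, 5]. Chekuri and Gupta [6] extend that theory to outliers, again working from all the distances. The sampling algorithms of Ding, Yu, and Wang [7] tolerate outliers in time linear in $n$, but their goal is to approximate a covering radius. Bressan *et al.* [9] obtain exact recovery with the help of label queries.

Closest to our approach is the method of Voevodski *et al.* [8], who link overlapping balls about a few landmarks and obtain a nearly correct clustering under a stability assumption. We know of no earlier subquadratic method that is exact at separation near 2, among arbitrary outliers, when the centers are too rare to be sampled.

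## OVERVIEW OF THE METHOD

We evaluate a selection of the distances and apply single linkage to those alone. To *scan* a point is to evaluate its distances to all of $X$.

DEFINITION. Let $H_t$ be the graph on $X$ whose edges are the evaluated pairs at distance at most $t$. The components of the graphs $H_t$, $t\ge0$, are the nodes of the *linkage tree*. More generally, a *tree* is any family of subsets of $X$, called nodes, any two of which are nested or disjoint. A tree *displays $C$ with $k$ nodes* if $C$ is a union of at most $k$ nodes.

After $T$ evaluations, the linkage tree can be built from a minimum spanning forest in time $O(T+n\log n)$ [15]. Real arithmetic, logarithms, rounding, and uniform random numbers have unit cost. We take $\alpha\ge1$ throughout.

The table gives our bounds for fixed $\alpha$, in terms defined in the next section. The notation $\tilde O$ hides logarithmic factors.

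| | Hypothesis on $C$ | Time | Outcome |
|---|---|---|---|
| [1] | strongly $(k,\epsilon)$-clusterable | $O(\delta^{-k}\epsilon^{-1}(nk+n\log n))$ | witness listed |
| Theorem 1(a) | the same | $O(nk/(\delta\epsilon)+n\log n)$ | $C$ displayed |
| Theorem 1(b) | the same, and indecomposable | $O(k^2n\log n/(\delta\epsilon))$ | witness listed |
| Theorem 3 | one $\tau$-balanced witness with margin $\eta$ | $\tilde O(n/(\tau\eta))$ | $C$ displayed |
| Theorem 4 | one witness | $\tilde O(nk/(\delta\xi))$ | all but an expected fraction $\xi$ of $C$ displayed |

Theorem 3 is the main result. Its difficulty is that a small sample meets every ball but need not contain any center. If the outliers are more than three radii from the centers, this does no harm, since any point of a ball can stand in for its center. At separation near 2, however, a sampled point may be almost twice as far from its own ball's other points as from the outliers.

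*Reweighting.* We therefore learn substitutes for the centers. The updates are the promotions and eliminations of Littlestone's Winnow [10]. They are rounded by random thresholds, as in online set cover [11, 12]; see also [13, 14]. Winnow must be told which points lie outside the target set, and we have no labels. The new step is a system of credits that proves, from the distances alone, that a point is an outlier.

## MEASURES OF CLUSTERING

Write $B(D,r)=\{x\in X:\rho(x,D)\le r\}$. The first definition restates that of [1] with the radius made explicit.

DEFINITION. A pair $(D,r)$, with $\emptyset\ne D\subseteq X$, is a *witness* for $C$ if
$$C=B(D,r)=B(D,2r).$$
The points of $D$ are its *centers*. The set $C$ is *$k$-clusterable* if it has a witness with at most $k$ centers. It is *strongly $(k,\epsilon)$-clusterable* if, with probability at least $\epsilon$, a uniform $k$-subset of $C$ is the set of centers of some witness for $C$.

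DEFINITION. A witness $(D,r)$ for $C$ has *margin* $\eta$ if $B(D,(2+\eta)r)=C$. It is *$\tau$-balanced* if there are disjoint sets $C_d\subseteq B(d,r)$, $d\in D$, each of size at least $\tau n$. A list of points, called *seeds*, *matches* the witness if each center can be assigned its own entry of the list within distance $r$.

Since $X$ is finite, every witness has some positive margin. A matching list may contain any number of outliers.

LEMMA 1. *Let $(D,r)$ be a witness for $C$. Every point within $r$ of $C$ lies in $C$. Hence the components of $H_r$ that meet $D$ lie in $C$. These components contain every point of $C$ that is within $r$ of a scanned point.*

*Proof.* A point within $r$ of $C$ lies in $B(D,2r)=C$. Suppose that $y\in C$ is within $r$ of a scanned point $x$. Then $x\in C$, so $x$ is within $r$ of some $d\in D$. Both $yx$ and $xd$ are edges of $H_r$. ∎

DEFINITION. A $k$-clusterable set $C$ is *indecomposable* if, whenever $(D,r)$ is a witness for $C$ with $|D|\le k$, no pair $(D',r)$ with $D'\subseteq D$ is a witness for a smaller set.

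By Lemma 1, this holds if at each such radius $r$ the set $C$ is connected by steps of length at most $r$.

## THE ALGORITHM

We first keep the hypothesis of [1]. The factor $\delta^{-k}$ comes from waiting for a sample free of outliers, and it is enough to have a sample that contains a witness.

THEOREM 1. *Let $C$ be strongly $(k,\epsilon)$-clusterable, with $|C|\ge\delta n$. Each of the following succeeds with probability $>1-2^{-\alpha}$.*

(a) *In time $O(\alpha nk/(\delta\epsilon)+n\log n)$ one can build a tree that displays $C$ with $k$ nodes. If one can sample from $C$, then $\delta$ may be replaced by 1.*

(b) *In time $O(\alpha k^2n\log n/(\delta\epsilon))$ one can list witnesses with at most $k$ centers, one of which is a witness for a nonempty subset of $C$. If $C$ is indecomposable, that subset is $C$.*

*Proof.* A round draws the first $\min(n,\lceil2k/\delta\rceil)$ points of a random ordering of $X$. In the full ordering, the $k$th member of $C$ has expected position $k(n+1)/(|C|+1)\le k/\delta$. It is therefore drawn with probability at least $1/2$. Independently of their positions, the first $k$ members of $C$ form a uniform $k$-subset.

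Thus, with probability at least $\epsilon/2$, the round has a prefix $S$ that ends in a point of $C$ and for which $D=S\cap C$ is the set of centers of a witness $(D,r)$ for $C$, with $|D|=k$. Call such a prefix *good*. Among $\lceil2\alpha/\epsilon\rceil$ rounds there is a good prefix with probability at least $1-e^{-\alpha}$.

For (a), scan every point drawn and apply Lemma 1. If we can sample from $C$, let each round draw a $k$-subset of $C$.

For (b), treat every prefix $S$ of every round as follows. For $y\in X$, let $o(y)$ be a nearest point of $S$. Start with $D'$ consisting of the last point of $S$. Among the points $y$ with $o(y)\notin D'$, choose one nearest to $D'$, and add $o(y)$ to $D'$. Repeat until $|D'|=k$ or no such $y$ remains. For each set $D'$ encountered, sort the values $\rho(x,D')$ and report the intervals of radii $t$ for which no value lies in $(t,2t]$. This costs $O(kn\log n)$ per prefix.

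Suppose that $S$ is good. By Lemma 1, every $y\in C$ has $o(y)\in D$ and $\rho(y,o(y))\le r$. Initially $D'\subseteq D$, and while this holds we have $B(D',2r)\subseteq C$. If every $y\in B(D',2r)$ has $o(y)\in D'$, then $B(D',2r)=B(D',r)$, so $(D',r)$ is a witness. Otherwise the chosen $y$ lies in $B(D',2r)$, and the point added belongs to $D$. The first case occurs at the latest when $D'=D$. ∎

*Tokens.* We now turn to the removal of $\epsilon$. Put
$$L=\lceil\log_2n\rceil,\qquad \lambda=\log_{3/2}(4n^2).$$
Each point $x$ has a *level* $\ell(x)\in\{0,\dots,L\}$, initially 0. It also holds $\Lambda$ *tokens*, where $\Lambda$ is chosen below. Each token has an independent uniform threshold in $(0,1]$. A token of $x$ is *drawn* if $\ell(x)\ge1$ and its threshold is at most $2^{\ell(x)-L}$. At level $L$, all the tokens of a point are drawn.

A *move* raises by one the levels of some set of points, possibly empty. Our choice of moves will depend on the thresholds, and the next lemma allows for this.

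LEMMA 2. *Suppose that moves are taken from a fixed collection of at most $2n^2$, and that the sequence of moves determines the levels. There is a function $V$ of the thresholds, with $\mathrm E V\le3\Lambda+2$, such that after any sequence of $j$ moves the number $A$ of drawn tokens satisfies*
$$A\le3M+\lambda j+V.$$
*Here $M$ is the sum, over the moves, of the number of drawn tokens that the raised points held just before the move.*

*Proof.* Fix a sequence $\sigma$ of moves that keeps all levels at most $L$. Call a drawn token of $x$ *old* if its threshold is at most $2^{\ell(x)-1-L}$, where $\ell(x)$ is the final level. Let $A(\sigma)$ count the drawn tokens and $A'(\sigma)$ the old ones.

A token that is drawn with probability $p$ contributes $1$ or $-2$ to $A-3A'$, each with probability $p/2$, and otherwise contributes 0. Since $\frac12(\frac32+\frac49)<1$, independence gives $\mathrm E\,(3/2)^{A(\sigma)-3A'(\sigma)}\le1$. Hence
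$$G=\sum_\sigma(4n^2)^{-|\sigma|}(3/2)^{A(\sigma)-3A'(\sigma)}$$
has expectation at most $\sum_{j\ge0}2^{-j}=2$. Each term is at most $G$. So for all sequences simultaneously,
$$A\le3A'+\lambda j+\log_{3/2}G.$$

An old token at level 2 or more was already drawn before its point was last raised, so it is counted in $M$. An old token at level 1 has threshold at most $2^{-L}$. The total number $Z$ of tokens with such thresholds has $\mathrm EZ\le\Lambda$. Thus $A'\le M+Z$. Take $V=3Z+\log_{3/2}G$ and apply Jensen's inequality. ∎

*The procedure.* The input is a radius $r$ and a list of $m\ge1$ seeds. Take $\Lambda=\lceil2\lambda\rceil$. Every point is initially *live*. Define
$$F(y)=\text{the $\Lambda$th smallest distance from $y$ to a drawn token held by a live point},$$
with $F(y)=\infty$ if there are too few such tokens. This is an ADC map in which an order statistic replaces the minimum. It satisfies
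$$F(y)\le F(x)+\rho(x,y).\tag{1}$$

The *credit* of a component of the current graph $H_r$ is $L$ times the number of seeds in it, counted with multiplicity, minus the number of promotions made so far at its points. A point $y$ is *unsettled* if $r<F(y)\le2r$, or if $y$ is a seed that has not been rejected and $F(y)>r$.

Scan the seeds. Then, while there is an unsettled point $y$, live or not, scan it and make one of two moves.

* If the component of $y$ now has positive credit, *promote* $y$: raise the level of every live point of $B(y,r)$, and scan the points that gain a drawn token.
* Otherwise *reject* $y$: all points of $B(y,2r)$ cease to be live. They remain vertices of $H_r$.

THEOREM 2. *On every input the procedure halts, and its expected time is $O(nm\log^2n)$. Suppose that the seeds match a witness $(D,r)$ for $C$. Then, on every run, the final map has $F\le r$ on $C$, and $C$ is the union of the components of $H_r$ that meet $D$. If in addition all seeds lie in $C$, then $F>2r$ outside $C$.*

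*Proof.* We first bound the time. When $y$ is promoted we have $F(y)>r$, so the raised points hold fewer than $\Lambda$ drawn tokens in all. In particular, none of them is at level $L$.

Credits never become negative, so the number $P$ of promotions is at most $mL$. A rejected point has $F>2r$ from then on and is never unsettled again. Hence the procedure halts.

Let $J$ be the number of rejections and $A$ the number of tokens ever drawn. Rejecting a point that is not a seed removes at least $\Lambda$ drawn tokens from the live points, so $J\le m+A/\Lambda$. There are $2n$ possible moves, and their sequence determines the levels. Lemma 2 gives
$$A\le3\Lambda P+\frac\Lambda2\Big(P+m+\frac A\Lambda\Big)+V.$$
Thus $A\le7\Lambda P+\Lambda m+2V$, and $\mathrm EA=O(m\log^2n)$.

For each $y$, we maintain the numbers of drawn tokens held by live points in $B(y,r)$ and in $B(y,2r)$. This costs $O(n)$ when a token is drawn and again when its point ceases to be live. Finding an unsettled point costs $O(n)$, as does a scan with the resulting merger of components. A promotion inspects at most $n\Lambda$ thresholds. The total is $O(n(m+J+A+\Lambda P+\Lambda))$, which has the stated expectation.

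Next we show that no point of $C$ is rejected. Suppose that this has been true so far, and that an unsettled $y\in C$ has just been scanned. Points outside $C$ are more than $2r$ from $D$, so all centers are still live. Let $K$ be the component of $y$. By Lemma 1, $K\subseteq C$.

Every point of $K$ that was promoted earlier has been scanned, so it is joined to a center within distance $r$. That center lies in $K$, and the promotion raised its level. Likewise some center in $K$ is within $r$ of $y$, and its level is below $L$ because $F(y)>r$. The number of promotions made in $K$ is therefore at most
$$\sum_{d\in D\cap K}\ell(d)<L\,|D\cap K|.$$
Each center is joined to its own seed, so $K$ contains at least $|D\cap K|$ seeds. Hence $K$ has positive credit, and $y$ is promoted.

At the end, every seed in $C$ therefore has $F\le r$, and $F$ takes no value in $(r,2r]$. By (1), the property $F\le r$ passes from any point to all points within distance $r$. It passes from the seeds to the centers, and from the centers to all of $C$. Each point of $C$ is thus within $r$ of a point with a drawn token. Such points have been scanned, so Lemma 1 applies.

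Finally, suppose that all seeds lie in $C$. Then only components inside $C$ have credit, and tokens are drawn only in $C$. By Lemma 1, a point outside $C$ has $F>r$, and hence $F>2r$. ∎

It remains to choose the seeds and to do without knowledge of the radius.

THEOREM 3. *Let $C$ have a $\tau$-balanced witness with at most $k$ centers and margin $\eta\in(0,1]$. Given $\tau$, $\eta$, and $\alpha$, one can build, in expected time*
$$O\!\left(\frac n\tau\Big(\alpha+\log\frac1\tau\Big)\log^2n\cdot\frac1\eta\log\frac2\eta\right),$$
*a tree that displays $C$ with $k$ nodes with probability $>1-2^{-\alpha}$. If the radius is given, no margin is needed and the factors involving $\eta$ disappear. If one can sample from $C$, then $\tau$ may be replaced throughout by $\tau n/|C|$.*

*Proof.* Let $(D,r)$ be the witness. Draw $m=\lceil\tau^{-1}(\alpha+\ln(1/\tau))\rceil$ independent uniform seeds. There are at most $1/\tau$ sets $C_d$, and each is missed with probability at most $\tau e^{-\alpha}$. So the seeds match the witness with probability at least $1-e^{-\alpha}$. The same calculation applies to sampling from $C$. If $r$ is given, Theorem 2 finishes the proof.

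Otherwise, let $N$ be the set of seeds, scan them, and put $f(x)=\rho(x,N)$ and $\theta=\eta/7$. For each integer power $t$ of $1+\theta$, let
$$X_t=N\cup\{x:\theta t<f(x)\le2t\},\qquad n_t=|X_t\setminus N|.$$
If $0<n_t\le m$, evaluate all distances within $X_t\setminus N$. If $n_t>m$, run the procedure afresh on the space $X_t$, with radius $t$ and the same seeds. Return the linkage tree of all distances evaluated.

The expected cost for a given $t$ is $O(n_tm\log^2n)$. A point $x\notin N$ belongs to $X_t$ only when $f(x)/2\le t<f(x)/\theta$. These values of $t$ can be listed directly, and
$$\sum_tn_t=O\big(n\eta^{-1}\log(2/\eta)\big).$$
This proves the time bound.

Assume that the seeds match the witness. If $r=0$, every point of $C$ coincides with a seed and Lemma 1 applies. Let $r>0$. Since
$$(2+\eta)(1-\theta)-(2+\theta)(1+\theta)=2\theta-8\theta^2\ge0,$$
some power $t$ of $1+\theta$ lies between $r/(1-\theta)$ and $(2+\eta)r/(2+\theta)$. For this $t$,
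$$r+\theta t\le t,\qquad 2t+\theta t\le(2+\eta)r.\tag{2}$$

Form $D_t$ from $D$ by replacing each center that has $f(d)\le\theta t$ with a nearest seed. Every center has $f(d)\le r$, so $D_t\subseteq X_t$. By (2),
$$C\subseteq B(D_t,t)\subseteq B(D_t,2t)\subseteq C,$$
and the seed assigned to a center is within $t$ of its replacement. Thus $(D_t,t)$ is a matched witness for $C$ in $X$, and for $C\cap X_t$ in $X_t$.

Every point of $C\cap X_t$ is connected to $D_t$ in $H_t$. This follows from Theorem 2 if $n_t>m$, and otherwise from the fact that all distances in $X_t$ are known. Every other point of $C$ has $f\le2r\le2t$, and so it must have $f\le\theta t$. It is then within $t$ of a scanned seed. Lemma 1, applied to $(D_t,t)$, completes the proof. ∎

A few labels turn the tree of Theorem 1(a) or Theorem 3 into the cluster itself. Suppose that we know which of the randomly drawn points lie in $C$. Let $g(x)$ be the least $t$ for which $x$ is connected in $H_t$ to one of them. The proofs show that $C=\{g\le t\}$ for some $t$. So this single projection puts $C$ to the left of all other points, and a binary search finds the boundary with $O(\log n)$ further labels.

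If a small part of $C$ may be missed, neither balance nor margin is needed.

THEOREM 4. *Let $C$ be $k$-clusterable, with $|C|\ge\delta n$, and let $0<\xi<1$. In expected time $O(nk\log^2n/(\delta\xi))$ one can build a tree that displays, with $k$ nodes, a set $C'\subseteq C$ with $\mathrm E|C\setminus C'|\le\xi|C|$.*

*Proof.* Take $\Lambda=1$, and let $Q$ be the set of points whose token is drawn. Repeat the following step $m=\lceil kL/(\delta\xi)\rceil$ times. Draw a uniform point $y$ and scan it. Raise the level of every $x$ with $\rho(x,y)<\rho(y,Q)$, where $\rho(y,\emptyset)=\infty$, and scan the new members of $Q$.

A move is specified by $y$ and its nearest point of $Q$, if there is one. No raised point holds a drawn token, so no level exceeds $L$, and Lemma 2 applies with $M=0$. It gives $\mathrm E|Q|=O(m\log n)$, and hence the time bound.

Let $(D,r)$ be a witness with $|D|\le k$, and let $U=C\setminus B(Q,r)$. The set $U$ only shrinks. Whenever $y\in U$, the step raises a center, so this happens at most $kL$ times. Taking expectations, the final set $U$ satisfies $m\,\mathrm E|U|/n\le kL$. Thus $\mathrm E|U|\le\xi\delta n$. By Lemma 1, the components of $H_r$ that meet $D$ lie in $C$ and contain $C\setminus U$. ∎

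## EXAMPLES

*Rare centers.* In Euclidean space, take $k$ centers at mutual distance at least 10. Give each center $d$ the same number of spokes $d+u$, using a different orthonormal vector $u$ for every spoke. Let $C$ consist of the centers and spokes. Put an outlier at $d+2.1u$ for each spoke, and add any further outliers at distance at least 2.1 from all centers.

A witness for $C$ with $k$ centers has radius at least 1, so it contains no spoke. Hence $\epsilon=1/\binom{|C|}k$, and for fixed $k$ the bound of [1] is at least of order $n^{k+1}$. The witness has margin $1/20$ and is $(\delta/k)$-balanced, where $\delta=|C|/n$. Theorem 3 gives time $\tilde O(nk/\delta)$.

*Why a tree is needed.* Place equal clumps of coincident points at $k/\delta$ orthonormal vectors. Any $k$ clumps form a strongly $(k,k!/k^k)$-clusterable set of size $\delta n$. There are $\binom{k/\delta}k\ge\delta^{-k}$ such sets. A list that contains each of them with probability at least $1/2$ has expected length at least $\delta^{-k}/2$. So the factor $\delta^{-k}$ can be avoided only by a compact form of output, as in Theorem 1(a), or by a restriction such as that in Theorem 1(b).

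*Lower bounds.* In the next two theorems, an algorithm sees the data only through distances and evaluates at most $T$ of them. It may return any tree. For every data set and every $C$ of the stated kind, it must succeed with probability at least $1/2$. By truncation, the bounds also apply to the expected cost of algorithms that succeed with probability at least $3/4$.

THEOREM 5. *Let $\epsilon$ and $\tau$ be below a suitable absolute constant, and let $n$ be sufficiently large in terms of the other parameters. The following hold even for Euclidean data.*

(a) *For $k\ge2$ and $\delta\le1/2$, displaying a strongly $(k,\epsilon)$-clusterable set of size at least $\delta n$ with $k$ nodes requires $T=\Omega(nk/(\delta\epsilon))$.*

(b) *Displaying with one node a set that has a $\tau$-balanced witness with one center, margin 1, and known radius requires $T=\Omega(n/\tau)$.*

*Proof.* Take orthonormal vectors $e_0,\dots,e_q$. Put $b$ points at $e_0$. Put each of the other $n'=n-b$ points, called *free*, at an independent uniform choice among $e_1,\dots,e_q$. Let $s=n'/q$, and call a clump of free points *typical* if its size lies in $[s/2,2s]$. For large $n$, each free point is in a typical clump with probability at least $3/4$.

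For (b), take $k=1$, $b=0$, and $q=\lfloor1/(2\tau)\rfloor$. Every typical clump is then a set of the stated kind, with radius $1/3$.

For (a), take $b=\lceil\delta n\rceil$ and $q=\lfloor kn'/(32\epsilon b)\rfloor=\Theta(k/(\delta\epsilon))$. Let $C$ be a typical clump together with the points at $e_0$. The clump has between $16\epsilon b/k$ and $b$ points, so its share $p$ of $C$ lies in $[8\epsilon/k,1/2]$. Any $k$-subset that meets both parts of $C$ gives a witness. A random $k$-subset does so with probability at least
$$\tfrac12\big(1-(1-p)^{k-1}\big)\ge\tfrac12(1-e^{-4\epsilon})\ge\epsilon.$$

In both cases we may assume $q\ge2^{11}$ and $s\ge4k$. For each free $x$, take the smallest node containing $x$ and another free point, and let $\pi(x)$ be such a point. If there is no such node, choose any other free point. When a set of the above kind is displayed, all but at most $k$ points $x$ of its clump have $\pi(x)$ in the same clump. The expected number of free $x$ with $\rho(x,\pi(x))=0$ is therefore at least $\frac34\cdot\frac12\cdot\frac12n'=3n'/16$.

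Append the $n'$ evaluations $\rho(x,\pi(x))$ to the algorithm, and put $j=\lfloor q/16\rfloor\ge q/32$. Fix a free point $x$, the positions of the other points, and the random choices of the algorithm. Until an evaluation involving $x$ returns 0, the run does not depend on the position of $x$. Hence the first $j$ such evaluations include a 0 with probability at most $j/q$.

At most $2(T+n')/j$ points take part in more than $j$ evaluations. It follows that
$$\frac{3n'}{16}\le\frac{n'}{16}+\frac{64(T+n')}q,$$
and so $T=\Omega(nq)$. ∎

The next theorem shows that in general metrics the margin in Theorem 3 cannot be dropped.

THEOREM 6. *In general metrics, with the radius unknown, displaying with two nodes a set that has a $\frac15$-balanced witness with two centers requires $T=\Omega(n^2)$.*

*Proof.* Let $n=26q$. The points are a set $W$ of size $13q$, points $c_1,\dots,c_q$, and groups $Y_1,\dots,Y_q$ of size 12. For $1\le j\le q+1$ put $r_j=1+3^{j-q-1}/10$, so that $1+r_{j+1}>2r_j$.

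In the *base* metric, distances within $W\cup\{c_1,\dots,c_q\}$ are 1, and distances within $\bigcup_jY_j$ are $3/2$. A point $y\in Y_j$ is at distance $1+r_j$ from every point of $W$, and
$$\rho(y,c_h)=\begin{cases}1+r_j,&h<j,\\ 1+r_{j+1},&h=j,\\ r_h,&h>j.\end{cases}$$
Given $i\le q$, $w\in W$, and $R\subseteq Y_i$, alter the base metric by setting
$$\rho(w,c_i)=\tfrac32,\qquad \rho(w,y)=r_i\ \ (y\in R),\qquad \rho(w,y)=1+r_{i+1}\ \ (y\in Y_i\setminus R).$$

We check the triangle inequality. All distances lie in $[1,2.1]$, so it holds in any triangle with a side of length $3/2$. Any other triangle is equilateral, or consists of a point $y\in Y_j$ and two points at distance 1 from each other. If $y\notin R$, both distances from $y$ lie in $[r_{j+1},1+r_{j+1}]$. The same is true if the triangle avoids $w$. In the remaining case the triangle contains $w$ and so avoids $c_i$, and both distances lie in $[r_i,1+r_i]$. In every case they differ by at most 1.

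The pair $(\{w,c_i\},r_i)$ is a witness for
$$C=W\cup\{c_1,\dots,c_q\}\cup Y_1\cup\dots\cup Y_{i-1}\cup R,$$
because every other point is at distance at least $1+r_{i+1}>2r_i$ from both centers. Both balls contain $W$, so the witness is $\frac15$-balanced.

Choose $i$, $w$, and $R$ uniformly. Fix the random choices of the algorithm and consider its run on the base metric. Each distance is altered for at most one of the $13q^2$ choices of $(i,w)$. So, except with probability at most $T/(13q^2)$, the altered metric yields the same tree.

The nodes of this tree have at most 24 different intersections with $Y_i$. Unions of at most two nodes therefore realize at most $24^2<2^{12}/7$ of the possible sets $R$. Hence $\frac12\le T/(13q^2)+\frac17$. ∎

If we delete the points $c_j$ and put every $r_j=1$, then $W\cup R=B(w,1)$, and all other points are at distance 2 from $w$. The same count shows that replacing the factor 2 in the definition of a witness by any smaller factor forces $\Omega(n^2)$ evaluations, even when the radius is known.

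## MULTIPLE CLUSTERS

The algorithm of Theorem 3 is not directed at any particular cluster. With slightly more seeds, one run serves all of them, whatever their number, their radii, and their numbers of centers.

THEOREM 7. *Let $0<\eta\le1$. In expected time $O(n\tau^{-1}(\alpha+\log n)\log^2n\cdot\eta^{-1}\log(2/\eta))$ one can build a tree that has the following property with probability $>1-2^{-\alpha}$. For every $\tau$-balanced witness $(D,r)$ with margin $\eta$, it displays $B(D,r)$ with $|D|$ nodes.*

*Proof.* Use $m=\lceil8\tau^{-1}(2\ln n+\alpha+1)\rceil$ seeds. The proof of Theorem 3 applies to every matched witness with margin $\eta$. By Hall's theorem, all $\tau$-balanced witnesses are matched if, for every $j\ge1$, each set $B(D',r)$ with $|D'|=j$ and at least $j\tau n$ points receives at least $j$ seeds.

There are at most $n^{j+1}$ such sets. The number of seeds in one of them has mean at least $j\tau m\ge2j$. By Chernoff's bound, it is below $j$ with probability at most $e^{-j\tau m/8}\le n^{-2j}e^{-j(\alpha+1)}$. The total probability of failure is at most $\sum_{j\ge1}e^{-j(\alpha+1)}<e^{-\alpha}$. ∎

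## DISCUSSION

For tree output, Theorems 1(a) and 5(a) show that $\Theta(nk/(\delta\epsilon))$ distances are necessary and sufficient under the hypothesis of Cowen and Priebe, in the range of parameters stated there. The hard instances owe their difficulty to a very small ball. Theorem 3 shows that rare centers cost only logarithmic factors, once the balls are large and the margin is fixed or the radius is known.

Several questions remain. The construction in Theorem 6 uses a general metric, and we do not know whether Euclidean data need a margin at all. We have not determined the best dependence on $\eta$ or the best power of $\log n$. Finally, our lower bounds count distance evaluations, and algorithms that read coordinates may be able to do better.
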